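# On the speed limit of the randomized Kaczmarz method with oblique projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Kaczmarz method with oblique projection (RKO) builds each direction from the current row and the previous one. We ask how much any other linear use of the previous row could gain. For every $m\times n$ matrix of rank $n$, with $n\ge3$ and $m\ge7$, every linear method that looks back one row and samples rows as RKO does has worst-case mean-square convergence factor at least
$$1-\frac{m-1}{(m-2)(n-1)}.$$
Directions, relaxation, momentum and preconditioning are arbitrary, provided that their coefficients do not depend on the right-hand side. If no two rows are parallel, RKO attains this limit exactly when its normalized directions at each row form a tight frame. This includes all equiangular tight frames. We also prove sharp limits for a look-back of $\ell$ rows, and show that on large, highly coherent systems the relaxation time of RKO is at least $4/3-o(1)$ times the limit.

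## 1 Introduction

We study the consistent linear system
$$Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rank $n$ and nonzero rows $a_1^T,\dots,a_m^T$. Its solution is denoted by $x^*$. The randomized Kaczmarz method of Strohmer and Vershynin [2] projects the iterate orthogonally onto the hyperplane of a random equation. The RKO method of Li, Wang, Bao and Liu [1] reaches that hyperplane along the oblique direction
$$a_{i_{k+1}}-\frac{\langle a_{i_k},a_{i_{k+1}}\rangle}{\|a_{i_k}\|^2}a_{i_k},$$
where $i_{k+1}$ is uniform among the indices other than $i_k$ and $i_{k-1}$. Theorem 3.1 of [1] bounds its mean-square convergence factor from above by
$$1-\frac{\sigma_{\min}^2(A)}{(m-2)\left(\|A\|_F^2-\sigma_{\min}^2(A)\right)}.\tag{1.2}$$

Needell and Ward [3] had earlier projected onto independently chosen pairs of equations. He, Wang and Dong [4] and Su, Han, Zeng and Xie [5] obtained further upper bounds for an inertial iteration, which is identified with the oblique step in [5]. Other ways of changing the step include mismatched directions [6], momentum [7] and right preconditioning [8]. How much could all these devices together improve on RKO?

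The lower bounds known to us do not answer this question. Theorem 3 of [2] concerns only the orthogonal step. Gower and Richtárik [9] noted that the factor in their upper bound for independent sketches of rank $q$ is at least $1-q/n$. Complexity bounds for classes of algorithms [10, 11] are proved on specially constructed instances. The closest work is in control theory. Arya, Chiu and Ranade [12] study the mean-square stabilization threshold when the actuation directions are independent and uniform on the sphere. With time reversed, their setting corresponds to isotropic rows and no look-back. Estimators whose gains depend on a finite history appear in [13].

We prove lower bounds that hold on every matrix, for all linear methods that look back $\ell$ rows (Definition 2.1). Let $1\le\ell\le n-2$, and let $\rho$ be the worst-case mean-square convergence factor.

- If the rows are sampled independently with any fixed probabilities, then $\rho\ge1-1/(n-\ell)$. The same holds for a class of Markov sampling rules (Theorem 3.1).
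- If each index is uniform among those different from the previous $\ell+1$, as in RKO for $\ell=1$, and if $m\ge3\ell+4$, then (Theorem 3.2)
$$\rho\ge\rho_\ell:=1-\frac{m-\ell}{(m-\ell-1)(n-\ell)}.\tag{1.3}$$
- Both theorems are sharp for every $\ell$. For rows in general position, a preconditioned oblique method brings the relaxation time $1/(1-\rho)$ to within $\ell$ of the value given by (1.3) (Theorem 4.1).
- For matrices without parallel rows, we characterize when RKO attains $\rho_1$. For $n\ge7$ we also bound its factor from below in terms of the coherence of the rows (Theorem 4.2).

In particular, when $A^TA$ is a multiple of the identity, $n\ge3$ and $m\ge7$, no method in the class with $\ell=1$ and the sampling rule of RKO can multiply the gap in (1.2) by more than $m-1$. On equiangular tight frames RKO itself multiplies it by exactly $m-1$.

Section 2 defines the methods and reduces the lower bounds to a nonlinear eigenvalue problem. Section 3 proves the bounds. Section 4 treats sharpness and gives examples, and Section 5 concludes.

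## 2 Linear Methods with Look-Back

### 2.1 Notation and Known Results

Throughout, $1\le\ell\le n-2$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. For a tuple $S$ of row indices, let
$$K_S=\{x\in\mathbb R^n:\langle a_j,x\rangle=0\text{ for all }j\in S\}.$$
Let $P_S$ be the orthogonal projector onto $K_S$. Let the columns of $Q_S$ be an orthonormal basis of $K_S$, chosen to depend only on this subspace.

A *window* is a tuple $J=(j_0,\dots,j_\ell)$. Put
$$J^-=(j_0,\dots,j_{\ell-1}),\qquad J^+=(j_1,\dots,j_\ell),\qquad \theta J=(j_1,\dots,j_\ell,j_0).$$
Then $(\theta J)^-=J^+$ and $K_{\theta J}=K_J$. Since $\dim K_{J^+}\ge n-\ell$, we have
$$\dim K_J\ge\dim K_{J^+}-1\ge\frac{n-\ell-1}{n-\ell}\dim K_{J^+}>0.\tag{2.1}$$

For a positive definite $X\in\mathbb R^{n\times n}$, the *shorted matrix* is
$$\operatorname{sh}_J(X)=Q_J\left(Q_J^TX^{-1}Q_J\right)^{-1}Q_J^T.$$
Relative to $K_J\oplus K_J^\perp$, its only nonzero block is the Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$. This gives the following standard facts.

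**Lemma 2.1** ([14]). *We have $\operatorname{sh}_J(X)\preceq X$. If $W\succeq0$ has range in $K_J$, then $\operatorname{sh}_J(X+W)=\operatorname{sh}_J(X)+W$.*

The rows are in *general position* if any $n$ of them are linearly independent. Forster's theorem will be needed only for sharpness.

**Lemma 2.2** ([15]). *If the rows are in general position, there is a nonsingular $B$ such that*
$$\sum_{j=1}^m\frac{(Ba_j)(Ba_j)^T}{\|Ba_j\|^2}=\frac mnI.$$

### 2.2 Sampling Rules and Methods

Let $(i_t)_{t\ge-\ell}$ be a stationary sequence of row indices, and put $J_t=(i_{t-\ell},\dots,i_t)$. A method uses only $i_1,i_2,\dots$; the earlier indices serve the analysis. Let $\pi$ be the law of $J_t$ and $\Omega$ its support. We consider two rules.

**(S1)** The sequence is a Markov chain of order at most $\ell$, and $\pi(\theta J)=\pi(J)$ for all $J$. This includes independent sampling with any fixed probabilities. For $\ell=1$ it includes every stationary reversible chain.

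**(S2)** The law $\pi$ is uniform on windows with distinct entries, and $i_{t+1}$ is drawn uniformly from the $m-\ell-1$ indices outside $J_t$. For $\ell=1$ this is the rule of [1].

Under either rule, $(J_t)$ is a stationary Markov chain and $\theta$ permutes $\Omega$. Under (S2), the predecessor of a window $J$ is uniform among the windows $(i,J^-)$ with $i\notin J$.

**Definition 2.1.** A *linear method with look-back $\ell$* produces iterates
$$x^{(k)}=x^{(0)}+\sum_{s=1}^k\left(b_{i_s}-\langle a_{i_s},x^{(0)}\rangle\right)g_{k,s},\tag{2.2}$$
where $g_{k,s}\in\mathbb R^n$ is any function of $A$, $k$, $s$ and the indices $i_t$ with $\max(1,s-\ell)\le t\le k$.

Thus the weight of an equation may depend on the whole matrix, on all later samples, and on the $\ell$ preceding samples.

**Remark 1.** Let $y_t$ be the vector of those entries of $b-Ax^{(0)}$ indexed by $J_t$, with the window truncated at time $1$. Consider any recursion
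$$z_0=0,\qquad z_t=G_tz_{t-1}+H_ty_t,\qquad x^{(t)}=x^{(0)}+O_tz_t,$$
where $z_t$ has any dimension and the matrices depend on $A$, $t$ and the window. Unrolling it gives (2.2), because the equation sampled at time $s$ enters only at times $t\ge s$. Hence the definition covers arbitrary oblique directions, scheduled relaxation and momentum, averaging, and preconditioning. It does not cover coefficients that depend on the residuals.

We write RKO($\ell$) for the method that projects $x^{(t-1)}$ orthogonally onto the intersection of the hyperplanes in the current window, again truncated at time $1$. It has the form in Remark 1. Under (S2), RKO(1) is the RKO method of [1] with tolerance $\varepsilon=0$; see also [5].

For a method (2.2),
$$x^{(k)}-x^*=M_k\left(x^{(0)}-x^*\right),\qquad M_k=I-\sum_{s=1}^kg_{k,s}a_{i_s}^T.$$
Its worst-case error, convergence factor and relaxation time are
$$\mathcal E_k=\max_{\|v\|=1}\mathbb E\|M_kv\|^2,\qquad \rho=\limsup_{k\to\infty}\mathcal E_k^{1/k},\qquad T=\frac1{1-\rho},$$
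with $T=\infty$ if $\rho\ge1$.

Fix a constant $C>0$ such that
$$\mathbb P(J_0=J\mid i_1,i_2,\dots)\le\pi(J)/C\qquad(J\in\Omega).\tag{2.3}$$
The value $C=\min_\Omega\pi$ always works, and $C=1$ works for independent sampling. Under (S2), the $\ell+1$ backward steps that determine $J_0$ each have $m-\ell-1$ equally likely outcomes. So in that case we take
$$C=\frac{(m-\ell-1)^{\ell+1}}{m(m-1)\cdots(m-\ell)}.\tag{2.4}$$

Call a family $W=(W_J)_{J\in\Omega}$ *admissible* if each $W_J$ is positive semidefinite with range in $K_J$, and $\sum_J\operatorname{tr}W_J=1$. Define
$$\mathcal L(W)_J=\mathbb E\left[W_{J_0}\mid J_1=J\right].$$

**Lemma 2.3.** *Suppose that $W$ is admissible, $r_0>0$, and $\mathcal L(W)_J\succeq r_0W_J$ for all $J\in\Omega$. Then every linear method with look-back $\ell$ satisfies $\mathcal E_k\ge Cr_0^k$ for all $k\ge1$.*

*Proof.* Fix $k$. For $0\le s\le k$, put
$$N_s=I-\sum_{t=s+1}^kg_{k,t}a_{i_t}^T,\qquad \phi_s=\mathbb E\operatorname{tr}\left(N_sW_{J_s}N_s^T\right).$$
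By Definition 2.1, $N_{s-1}$ is a function of $J_s,\dots,J_k$. The Markov property gives $\mathbb E[W_{J_{s-1}}\mid J_s,\dots,J_k]=\mathcal L(W)_{J_s}$. Therefore
$$\phi_{s-1}=\mathbb E\operatorname{tr}\left(N_{s-1}\mathcal L(W)_{J_s}N_{s-1}^T\right)\ge r_0\,\mathbb E\operatorname{tr}\left(N_{s-1}W_{J_s}N_{s-1}^T\right)=r_0\phi_s.$$
The last equality holds because $N_{s-1}=N_s-g_{k,s}a_{i_s}^T$ and $W_{J_s}a_{i_s}=0$.

Let $\overline W=\sum_J\pi(J)W_J$. Then $\phi_k=\operatorname{tr}\overline W>0$. Since $N_0=M_k$ depends only on $i_1,\dots,i_k$, (2.3) gives
$$r_0^k\operatorname{tr}\overline W\le\phi_0\le C^{-1}\mathbb E\operatorname{tr}\left(M_k\overline WM_k^T\right)\le C^{-1}\mathcal E_k\operatorname{tr}\overline W.\qquad\square$$

We obtain such a family by the usual regularization argument of nonlinear Perron–Frobenius theory.

**Lemma 2.4.** *For every $\delta>0$ there are an admissible $W$ and a number $r>0$ such that*
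$$rW_J=\operatorname{sh}_J\left(\mathcal L(W)_J+\delta I\right)\qquad(J\in\Omega).\tag{2.5}$$
*If all these solutions, for all $\delta>0$, have $r\ge r_0>0$, then the conclusion of Lemma 2.3 holds.*

*Proof.* The admissible families form a nonempty compact convex set. The right side of (2.5) is continuous in $W$ and has positive trace by (2.1). Dividing it by the sum of the traces gives a continuous map of this set into itself. Brouwer's theorem yields a solution.

If $r\ge r_0$, Lemma 2.1 gives $r_0W_J\preceq\mathcal L(W)_J+\delta I$. Any limit point of these families as $\delta\to0$ satisfies the hypothesis of Lemma 2.3. $\square$

## 3 Lower Bounds for Every Matrix

It remains to bound $r$ in (2.5) from below. For a solution of (2.5), the matrices $\widehat W_J=Q_J^TW_JQ_J$ are positive definite, and $W_J=Q_J\widehat W_JQ_J^T$. Both proofs compare the cyclic rotations of a window, which all have the same subspace $K_J$. Both also use
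$$\operatorname{tr}\left((V+\delta I)^{-1}V\right)\le\operatorname{rank}V\qquad(V\succeq0,\ \delta>0).\tag{3.1}$$

### 3.1 Independent and Rotation-Invariant Sampling

**Theorem 3.1.** *Let $1\le\ell\le n-2$. Under (S1), every linear method with look-back $\ell$ satisfies*
$$\mathcal E_k\ge C\left(1-\frac1{n-\ell}\right)^k\qquad(k\ge1),$$
*where $C$ is as in (2.3). For independent sampling one may take $C=1$.*

*Proof.* Let $W$ and $r$ solve (2.5). For each $\ell$-tuple $S$ of positive probability, put
$$V_S=\mathbb E\left[W_{J_0}\mid J_0^+=S\right],\qquad Y_S=(V_S+\delta I)^{-1}.$$
The range of $V_S$ lies in $K_S$. Given $J_0^+=J_1^-$, the indices $i_{-\ell}$ and $i_1$ are independent. Hence $\mathcal L(W)_J=V_{J^-}$.

Set $D_J=Q_J^TY_{J^-}Q_J$. Equation (2.5) says that $r\widehat W_J=D_J^{-1}$. Moreover, $Q_J^TY_{J^+}Q_J=D_{\theta J}$. Let $J$ have law $\pi$. By (3.1),
$$r\,\mathbb E\dim K_{J^+}\ge r\,\mathbb E\operatorname{tr}(Y_{J^+}V_{J^+})=r\,\mathbb E\operatorname{tr}(Y_{J^+}W_J)=\mathbb E\operatorname{tr}\left(D_{\theta J}D_J^{-1}\right).$$
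The eigenvalues of $D_{\theta J}D_J^{-1}$ are positive. Applying $\lambda\ge1+\ln\lambda$ to each of them gives
$$\operatorname{tr}\left(D_{\theta J}D_J^{-1}\right)\ge\dim K_J+\ln\det D_{\theta J}-\ln\det D_J.$$
The logarithms cancel in expectation because $\theta$ preserves $\pi$. Thus $r\,\mathbb E\dim K_{J^+}\ge\mathbb E\dim K_J$, and (2.1) gives $r\ge1-1/(n-\ell)$. Lemma 2.4 completes the proof. $\square$

### 3.2 The Sampling Rule of RKO

Rule (S2) also avoids the row that has just been forgotten, and this can produce a factor below that of Theorem 3.1. The following cyclic trace inequality measures the gain. Its scalar case is a familiar elementary inequality.

**Lemma 3.1.** *Let $p\ge2$ be an integer and $c\ge p$. Let $X_1,\dots,X_p$ be positive definite $d\times d$ matrices, and put $X_{p+1}=X_1$. Then*
$$\sum_{s=1}^p\operatorname{tr}\left((X_s+cX_{s+1})^{-1}X_s\right)\ge\frac{pd}{1+c}.$$

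*Proof.* We use induction on $d$, the case $d=0$ being empty. Put $f(\lambda)=1/(1+c\lambda)$. The $s$th term is the sum of $f(\lambda)$ over the eigenvalues of the pencil $X_{s+1}v=\lambda X_sv$. These $pd$ eigenvalues are positive, and their product is $\prod_s\det X_{s+1}/\det X_s=1$.

Suppose first that all of them are at least $c^{-2}$. The derivative of
$$f(\lambda)+\frac{c}{(1+c)^2}\ln\lambda$$
has the sign of $(c^2\lambda-1)(\lambda-1)$. On $[c^{-2},\infty)$ this function therefore has its minimum $1/(1+c)$ at $\lambda=1$. Summing over all the eigenvalues proves the claim, since their logarithms sum to zero.

Otherwise some pencil $s$ has an eigenvalue $\lambda<c^{-2}$, with eigenvector $v$. Then
$$f(\lambda)>\frac c{1+c}\ge\frac p{1+c}.$$
Restrict all $p$ quadratic forms to the hyperplane $\{y:y^TX_sv=0\}$. Pencil $s$ loses exactly the eigenvalue $\lambda$. For any other pencil, list the original and restricted eigenvalues increasingly as $\lambda_j$ and $\lambda_j'$. The Courant–Fischer theorem gives $\lambda_j\le\lambda_j'$ for $j\le d-1$. Since $f$ is positive and decreasing, the restriction does not increase that pencil's term. By induction, the original sum is at least
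$$f(\lambda)+\frac{p(d-1)}{1+c}\ge\frac{pd}{1+c}.\qquad\square$$

**Theorem 3.2.** *Let $1\le\ell\le n-2$ and $m\ge3\ell+4$. Under (S2), every linear method with look-back $\ell$ satisfies $\mathcal E_k\ge C\rho_\ell^k$ for all $k\ge1$, with $\rho_\ell$ from (1.3) and $C$ from (2.4). In particular, for $\ell=1$, $n\ge3$ and $m\ge7$,*
$$\mathcal E_k\ge\frac{(m-2)^2}{m(m-1)}\left(1-\frac{m-1}{(m-2)(n-1)}\right)^k.$$

*Proof.* Let $W$ and $r$ solve (2.5). Put $h=m-\ell-1$, $c=hr$ and $c_*=h\rho_\ell$. The hypotheses give
$$1+c_*=(m-\ell)\frac{n-\ell-1}{n-\ell}\ge\frac{m-\ell}2\ge\ell+2.\tag{3.2}$$
By Lemma 2.4, it suffices to show that $c\ge c_*$.

For each $\ell$-tuple $S$ of distinct indices, define
$$V_S=\sum_{i\notin S}W_{(i,S)},\qquad Z_S=V_S+h\delta I.$$
The predecessors of $\theta J$ are all the windows $(i,J^+)\in\Omega$ except $J$ itself. Hence
$$Z_{J^+}=W_J+h\left(\mathcal L(W)_{\theta J}+\delta I\right).$$
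Since $K_{\theta J}=K_J$, Lemma 2.1 and (2.5) give $\operatorname{sh}_J(Z_{J^+})=W_J+cW_{\theta J}$. Equivalently,
$$Q_J^TZ_{J^+}^{-1}Q_J=\left(\widehat W_J+c\widehat W_{\theta J}\right)^{-1}.\tag{3.3}$$

Consider the strictly decreasing function
$$F(t)=\sum_{J\in\Omega}\operatorname{tr}\left(\left(\widehat W_J+t\widehat W_{\theta J}\right)^{-1}\widehat W_J\right),\qquad t>0.$$
The range of $V_S$ lies in $K_S$, so (3.3) and (3.1) imply
$$F(c)=\sum_J\operatorname{tr}\left(Z_{J^+}^{-1}W_J\right)=\sum_S\operatorname{tr}\left(Z_S^{-1}V_S\right)\le\sum_S\dim K_S.$$

On the other hand, the orbits of $\theta$ in $\Omega$ have length $\ell+1$, and $c_*\ge\ell+1$ by (3.2). Apply Lemma 3.1 to each orbit. Every $S$ equals $J^+$ for exactly $m-\ell$ windows, so (2.1) and (3.2) give
$$F(c_*)\ge\frac1{1+c_*}\sum_J\dim K_J\ge\frac{m-\ell}{1+c_*}\cdot\frac{n-\ell-1}{n-\ell}\sum_S\dim K_S=\sum_S\dim K_S.$$
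Thus $F(c)\le F(c_*)$, and so $c\ge c_*$. $\square$

**Remark 2.** The asymptotic bounds hold for almost every solution. The vectors $v$ with $\limsup_k(\mathbb E\|M_kv\|^2)^{1/k}<\rho$ form a subspace. It is proper, because $\mathcal E_k\le\sum_j\mathbb E\|M_kv_j\|^2$ for any orthonormal basis $(v_j)$.

**Remark 3.** Some condition on the sampling is necessary. The cyclic order with a uniform starting index is a stationary Markov chain, and with it the Kaczmarz method solves a system with $A=I$ in $n$ steps.

**Remark 4.** For $\ell=1$, rule (S2) is the non-backtracking walk on the complete graph. Theorem 3.2 is a matrix-valued, nonlinear relative of the result of Alon, Hoory and Linial [16] on graphs of minimum degree at least two. There, the number of non-backtracking walks grows at a rate of at least the average degree minus one.

## 4 Sharpness and Examples

### 4.1 Attaining the Limit

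Suppose that any $\ell+1$ rows are linearly independent. For a tuple $S$ of $\ell$ distinct indices and $j\notin S$, let
$$u_{S,j}=\frac{P_Sa_j}{\|P_Sa_j\|}.$$
This is the unit direction used by RKO($\ell$) when row $j$ follows the rows in $S$. We call such a matrix *$\ell$-tight* if these directions form a tight frame of $K_S$ for every $S$, that is,
$$\sum_{j\notin S}u_{S,j}u_{S,j}^T=\frac{m-\ell}{n-\ell}P_S.\tag{4.1}$$
The constant in (4.1) is forced by taking traces.

**Theorem 4.1.** *Let $1\le\ell\le n-2$ and $m\ge3\ell+4$.*

*(a) Suppose that $A$ is $\ell$-tight. Under (S2), RKO($\ell$) has $\rho=\rho_\ell$. Under the rule of type (S1) that draws each index uniformly among those different from the previous $\ell$, it has $\rho=1-1/(n-\ell)$.*

*(b) Suppose that the rows are in general position. Under (S2), the infimum $T_{\rm opt}$ of the relaxation times of all linear methods with look-back $\ell$ satisfies*
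$$\frac{m-\ell-1}{m-\ell}(n-\ell)\le T_{\rm opt}\le\frac{m-\ell-1}m\,n.$$
*The two sides differ by less than $\ell$, and RKO($\ell$) with a suitable right preconditioner satisfies the upper bound.*

*Proof.* Let $k\ge\ell+1$, let $e\in K_{J_k}$ be the error of RKO($\ell$) at time $k$, and put $S=J_k^+$. If $j$ is drawn next, the squared error decreases by $\langle u_{S,j},e\rangle^2$.

(a) By (4.1), these decrements sum over $j\notin S$ to $\frac{m-\ell}{n-\ell}\|e\|^2$. The stated rule of type (S1) averages all $m-\ell$ of them. Rule (S2) omits only $j=i_{k-\ell}$, whose decrement is zero, and averages the other $m-\ell-1$. In each case the mean squared error is multiplied by exactly the stated factor. Also $\mathcal E_{\ell+1}>0$, since $M_{\ell+1}=P_{J_{\ell+1}}\ne0$.

(b) The lower bound is Theorem 3.2. Take $B$ from Lemma 2.2, apply RKO($\ell$) to $AB^Tz=b$, and set $x=B^Tz$. This is a linear method with look-back $\ell$, and a fixed change of norm does not affect $\rho$. Let $\tilde a_j$ be the normalized rows of the new system. In that system, the decrement for row $j$ is
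$$\frac{\langle\tilde a_j,e\rangle^2}{\|P_S\tilde a_j\|^2}\ge\langle\tilde a_j,e\rangle^2.$$
The right side vanishes for $j\in J_k$, and its sum over all $j$ is $\frac mn\|e\|^2$. Hence $\rho\le1-\frac m{(m-\ell-1)n}$. Finally, the difference between the two bounds is
$$\ell\cdot\frac{m-\ell-1}{m-\ell}\cdot\frac{m-n}m<\ell.\qquad\square$$

Part (b) counts sampled rows. It does not count the cost of computing or applying $B$.

### 4.2 Equality for RKO and the Effect of Coherence

In this subsection $\ell=1$, $n\ge3$, $m\ge7$, and no two rows are parallel. Let $\rho$ be the factor of RKO under (S2), and put $c_0=(m-2)\rho$. Theorem 3.2 and (3.2) give
$$c_0\ge c_*=\frac{(m-1)(n-2)}{n-1}-1\ge2.\tag{4.2}$$

Let $\mathcal X$ be the space of families $X=(X_1,\dots,X_m)$ in which $X_j$ is symmetric with range in $K_j$. Give it the inner product $\sum_j\operatorname{tr}(X_jX_j')$. For $c>1$, define an operator on $\mathcal X$ by
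$$(\mathcal H_cX)_j=X_j-\sum_{i\ne j}W_{ij},\qquad W_{ij}=\frac{P_{ij}(cX_i-X_j)P_{ij}}{c^2-1}.\tag{4.3}$$
It is self-adjoint because $P_{ij}=P_{ji}$. The substitution (4.3) is the one behind the Ihara–Bass formula [17].

**Lemma 4.1.** *The operator $\mathcal H_{c_0}$ is positive semidefinite.*

*Proof.* Define $(\mathcal TW)_J=P_J\mathcal L(W)_JP_J$ on families of symmetric matrices. This map is linear and preserves the order $\preceq$. The second moments $W_J^{(k)}=\mathbb E[M_kM_k^T\mid J_k=J]$ of RKO satisfy $W_J^{(2)}=P_J$ and $W^{(k+1)}=\mathcal TW^{(k)}$.

Suppose that $\mathcal H_cX=0$ with $X\ne0$, and take $W$ from (4.3). Then $X_j=\sum_{i\ne j}W_{ij}$, so $W\ne0$. Also $cW_{jl}+W_{lj}=P_{jl}X_jP_{jl}$. Therefore
$$(m-2)(\mathcal TW)_{jl}=P_{jl}(X_j-W_{lj})P_{jl}=cW_{jl}.$$
Scale $W$ so that $-P_J\preceq W_J\preceq P_J$ for all $J$. Applying $\mathcal T^{k-2}$ gives
$$-W_J^{(k)}\preceq\left(\frac c{m-2}\right)^{k-2}W_J\preceq W_J^{(k)}.$$
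Since $\sum_J\pi(J)\operatorname{tr}W_J^{(k)}=\mathbb E\|M_k\|_F^2\le n\mathcal E_k$, it follows that $c\le c_0$.

Thus $\mathcal H_c$ is nonsingular for all $c>c_0$. It is continuous in $c$ and tends to the identity as $c\to\infty$, so it is positive definite for $c>c_0$. Now let $c\downarrow c_0$. $\square$

We measure coherence by the mean squared cosine between rows,
$$\mu^2=\frac1{m(m-1)}\sum_{i\ne j}\frac{\langle a_i,a_j\rangle^2}{\|a_i\|^2\|a_j\|^2}.$$

**Theorem 4.2.** *Let $n\ge3$ and $m\ge7$, and suppose that no two rows are parallel.*

*(a) RKO has $\rho=\rho_1$ if and only if $A$ is $1$-tight.*

*(b) If $n\ge7$, the relaxation time of RKO satisfies*
$$T\ge\frac{n-3}{1-\mu^2/4+2/(m-2)}.$$

*Proof.* (a) Sufficiency is Theorem 4.1(a). Conversely, suppose that $c_0=c_*$, and take $X_j=P_j$. Then $W_{ij}=P_{ij}/(1+c_*)$ in (4.3), and
$$\langle\mathcal H_{c_*}X,X\rangle=m(n-1)-\frac{m(m-1)(n-2)}{1+c_*}=0.$$
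Lemma 4.1 forces $\mathcal H_{c_*}X=0$, that is, $\sum_{i\ne j}P_{ij}=(1+c_*)P_j$. Substituting $P_{ij}=P_j-u_{j,i}u_{j,i}^T$ gives (4.1).

(b) Put
$$U_j=\frac1{m-1}\sum_{i\ne j}u_{j,i}u_{j,i}^T,\qquad q=\frac1m\sum_j\|U_j\|_F^2\le1.$$
We apply Lemma 4.1 to $X_j=P_j-U_j$, writing $c=c_0$. The average of $\|X_j\|_F^2$ is $n-3+q$.

Over ordered pairs $i\ne j$, both $\operatorname{tr}(P_{ij}U_i)$ and $\operatorname{tr}(P_{ij}U_j)$ have average $1-q$. Moreover,
$$\operatorname{tr}(P_{ij}U_iP_{ij}U_j)\ge0,\qquad \operatorname{tr}(P_{ij}U_jP_{ij}U_j)\le\|U_j\|_F^2.$$
For our choice of $X$,
$$W_{ij}=\frac{P_{ij}}{c+1}-\frac{P_{ij}(cU_i-U_j)P_{ij}}{c^2-1}.$$
Hence the average of $\operatorname{tr}(W_{ij}X_j)$ is at least $\frac{n-4+2q}{c+1}-\frac q{c^2-1}$. It follows that
$$0\le\frac{c+1}m\langle\mathcal H_cX,X\rangle\le(c+1)(n-3+q)-(m-1)(n-4+2q)+\frac{(m-1)q}{c-1}.$$
For $m\ge n\ge7$, (4.2) gives $c-1\ge(m-1)/2$, so the last term is at most $2$. Substituting $c+1=m-1-(m-2)(1-\rho)$ yields
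$$(m-2)(1-\rho)(n-3+q)\le(m-1)(1-q)+2.\tag{4.4}$$

Let $\eta$ be the average of $\langle u_{j,i},u_{j,l}\rangle^2$ over distinct $i,j,l$. Expanding $q$ gives $(m-1)(1-q)=(m-2)(1-\eta)$. By (4.4), it remains to prove that $\eta\ge\mu^2/4$.

Take three normalized rows. Let $t$ be the inner product of any two of them. Let $\alpha,\beta,\gamma$ be the three numbers $\langle u_{j,i},u_{j,l}\rangle$, with $\alpha$ and $\beta$ based at those two rows. Define $s\ge0$ by $s^2=(\alpha^2+\beta^2+\gamma^2)/3$. If the three rows are dependent, then $s=1$. Otherwise $\alpha,\beta,\gamma$ are the cosines of the angles of a spherical triangle, and the spherical law of cosines for angles gives
$$(\gamma+\alpha\beta)^2=(1-\alpha^2)(1-\beta^2)t^2.$$
Together with $|\alpha\beta\gamma|\le s^3$, this implies
$$3s^2+2s^3\ge\alpha^2+\beta^2+\gamma^2+2\alpha\beta\gamma=1-(1-\alpha^2)(1-\beta^2)(1-t^2)\ge t^2.$$
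If $s\le1/2$, the left side is at most $4s^2$. If $s>1/2$, then $4s^2>1\ge t^2$. So $s^2\ge t^2/4$ in every case, and averaging over ordered triples gives $\eta\ge\mu^2/4$. $\square$

**Remark 5.** As $n\to\infty$ and $\mu\to1$, part (b) gives $T\ge(4/3-o(1))n$, while $1/(1-\rho_1)=(1-o(1))n$. So the oblique step cannot remove the whole cost of coherence, however the nearly parallel rows are arranged. We do not claim that the constant $4/3$ is sharp.

### 4.3 Examples

**Example 4.1.** Equiangular tight frames. Suppose that the rows are unit vectors, $A^TA=\frac mnI$, and $|\langle a_i,a_j\rangle|=\mu<1$ for all $i\ne j$. Then
$$\sum_{j\ne i}u_{i,j}u_{i,j}^T=\frac{P_iA^TAP_i}{1-\mu^2}$$
is a multiple of $P_i$, so $A$ is $1$-tight. For the classical 28 equiangular lines in $\mathbb R^7$, the bound (1.2) is $1-1/156$. The true factor of RKO is $1-27/156$. No linear method with look-back one has a smaller factor under (S2), on this or any other $28\times7$ matrix of rank $7$.

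**Example 4.2.** Regular simplices. Let $m=n+1$, and let the rows be the vertices of a regular simplex centered at the origin. Project onto the orthogonal complement of one row. The other rows then have equal norms, equal inner products and sum zero, so they again form a centered regular simplex. Every such simplex is a tight frame. Repeating the projection $\ell$ times shows that $A$ is $\ell$-tight. Hence the factors in Theorems 3.1 and 3.2 are attained for every $\ell\ge1$ and every $n\ge3\ell+3$.

**Example 4.3.** Entries in $[0.9,1]$. Take $m=10^4$ and $n=500$, the size and range of the most coherent test in [1, Example 4.3]. Assume that the rows are in general position, as holds almost surely for independent uniform entries. For $\ell=1$, Theorem 4.1(b) gives
$$498.95\le T_{\rm opt}\le499.9.$$
Any two rows $x,y$ satisfy $\sum_j(y_j-0.9x_j)(x_j-0.9y_j)\ge0$. Thus $1.81\langle x,y\rangle\ge1.8\|x\|\|y\|$, and $\mu\ge180/181$. Theorem 4.2(b) then gives $T>660$ for RKO on every such matrix.

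## 5 Conclusions

Under the stated size conditions and the sampling rule (S2), linear methods with a look-back of $\ell$ rows have a speed limit that depends only on $m$, $n$ and $\ell$. Oblique projection attains it on $\ell$-tight matrices, where no change of direction, momentum or preconditioner within the class can lower the factor. For rows in general position, preconditioned RKO has a relaxation time within one step of the best possible with look-back one. Without preconditioning, RKO stays a constant factor away on large, highly coherent systems.

These results concern the mean-square error. They do not cover greedy row selection or coefficients that depend on the residuals. We leave open the best constant in Theorem 4.2(b), and the sharp limit when the sampling avoids more than the last $\ell+1$ indices.
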